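# THREE INPUTS AND ONE SIGN: RECOVERING STABLE STEP SIZES FROM THE SPECTRAL BULK OF WIDE NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The limiting eigenvalue distribution, or bulk, of a neural tangent kernel gives no weight to outliers. On a single input, two wide networks can therefore share a bulk and have different stable learning rates. We ask whether the bulks of larger training sets contain the missing information. Consider Gaussian networks of any depth that differ only in their last activation, and whose bulks agree on all sets of at most $k$ normalized inputs. We determine the worst-case ratio of their single-input critical steps: it is infinite for $k=1$, equals $13.02\ldots$ for $k=2$, and equals $1$ for $k=3$. Three spectral moments on triples of inputs determine the critical step on every training set. When one unknown gated activation is used in all layers, three inputs determine it up to reflection and the sign of its mean. No number of normalized inputs reveals that sign. We construct two networks with the same bulk on every such training set whose critical steps differ by a factor exponential in depth.

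## 1 INTRODUCTION

Spectral distributions are a standard summary of wide networks. They can be computed with free probability and estimated from traces. Near a zero-error solution, however, the stability of gradient descent depends on one eigenvalue of the neural tangent kernel (NTK), the largest.

Anonymous (2026) shows that this distinction matters. A center gate and a tail gate that activate the same fraction of neurons have the same NTK bulk. The tail gate selects large preactivations and can create an outlier, which lowers the critical step. That comparison uses one input.

A natural next step is to add inputs. The bulk of a training set records how often neurons are active on several inputs together. It still gives outliers no weight, but it may now contain enough information to locate them. We ask:

> *Does the spectral bulk determine the stable step size once it is observed on several inputs? If so, how many inputs are needed?*

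For an unknown last activation, the answer is three. Two inputs identify every gate except those that take two values with equal probability. The center and tail gates that each activate half the neurons form such an exception. We compute the largest factor by which this ambiguity can change the single-input critical step. A third input removes it, because the third spectral moment contains the triple correlation of the gate.

Hidden activations behave differently. The bulk depends on their derivatives and their covariance kernel. The outlier also depends on how the activation vector aligns with the gate. Reversing the mean of an activation changes this alignment and leaves every bulk unchanged. For deep gated networks, we prove that this is the only nontrivial ambiguity and that its effect can be exponentially large.

## 2 RELATED WORK

Free probability describes the bulk of network Jacobians and single-input NTKs (Pennington et al., 2017; Yang, 2020; Hayase & Karakida, 2021). The outlier of one gated Gaussian layer also appears in spectral methods for phase retrieval (Lu & Li, 2020). Wang et al. (2024) propagate input spikes through random layers, and Lauditi et al. (2026) study outliers during training. The closest work is Anonymous (2026), from which we take the setting, the center and tail gates, and the conditional Gaussian decomposition. These works compute spectra from a given network. We study the inverse problem.

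The scalar infinite-width kernels depend only on the squared Hermite coefficients of the activation (Daniely et al., 2016). Simon et al. (2022) use this to describe all activations with a prescribed one-hidden-layer kernel. Reversing the mean is one of these known sign changes. We determine which changes are also invisible to the NTK bulk with wide outputs, and what they do to stability.

Triple correlations classically resolve ambiguities left by autocorrelations (Yellott & Iverson, 1992). Recovering signs by factoring $f^2-g^2$ is familiar from sampling theory (Thakur, 2011). Lemma A.2 adapts this idea using Carlson-type interpolation and moment determinacy. It serves as a tool, and we claim no priority for it.

The slope of the variance map controls radial perturbations (Poole et al., 2016). Price et al. (2024) connect it to training failures of thresholded activations. Our exponential separation uses this mechanism while keeping every bulk fixed.

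## 3 THEORETICAL ANALYSIS

Let $Z$ be standard Gaussian, with density $\varphi$ and distribution function $\Phi$. An *activation* is a nonconstant Lipschitz function that is $C^1$ outside a finite set. Fix a depth $L\ge2$ and widths with $n_0=n$ and $n_\ell/n_{\ell-1}\to\alpha_\ell\in(0,\infty)$. A training set consists of $k$ inputs with a fixed Gram matrix $R_{ab}=\langle h_0^a,h_0^b\rangle/n$, where $R_{aa}=1$. Set

$$W_\ell=G_\ell/\sqrt{n_{\ell-1}},\qquad z_\ell^a=W_\ell h_{\ell-1}^a,\qquad h_\ell^a=\phi_\ell(z_\ell^a),\qquad D_\ell^a=\operatorname{diag}\phi_\ell'(z_\ell^a).$$

The entries of the $G_\ell$ are independent standard Gaussians, and all are trained. Hidden activations satisfy $\mathbb E\phi_\ell(Z)^2=1$. Starting from $\Theta_0=0$, the NTK of layer $\ell$ has blocks

$$\Theta_\ell^{ab}=D_\ell^aS_\ell^{ab}D_\ell^b,\qquad S_\ell^{ab}=W_\ell\Theta_{\ell-1}^{ab}W_\ell^*+\frac{\langle h_{\ell-1}^a,h_{\ell-1}^b\rangle}{n_{\ell-1}}I.\tag{1}$$

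For the loss $\frac12\sum_a\|h_L^a-y^a\|^2$ with targets equal to the initial outputs, the *critical step* of linearized gradient descent is $2/\lambda_1(\Theta_L)$. Limits are in probability as $n\to\infty$, with $L$ and $k$ fixed. The *bulk* $\mu_R$ is the limiting empirical spectral law of $\Theta_L$, and $M_j(R)=k\int t^j\,\mathrm d\mu_R(t)$.

Two networks with the same widths are **$k$-isospectral** if their bulks agree on every training set with at most $k$ inputs.

The *two-layer model* of Anonymous (2026) has $\phi_1(z)=\sqrt2\,z_+$, $\phi_2'=\mathbf 1_A$ and $\alpha_2=\beta$, where $A$ is a finite union of intervals. Write $p=\mathbb P(Z\in A)\in(0,1)$, $q=\mathbb E[Z^2\mathbf 1_A(Z)]$, $y=2\beta p$ and $\theta=2\beta q$. Theorem 3.3 of that paper gives, on one input,

$$\lambda_1(\Theta_2)\longrightarrow\begin{cases}1+(1+\sqrt y)^2,&\theta\le y+\sqrt y,\\ 2+\theta+y/(\theta-y),&\theta>y+\sqrt y.\end{cases}\tag{2}$$

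We call $A$ *supercritical* in the second case. Center gates are sets $\{|z|<t\}$, and tail gates are sets $\{|z|>t\}$.

### 3.1 Two inputs leave one ambiguity, and three remove it

The last activation affects the spectrum only through its squared gate $\tau=(\phi_L')^2$. Call $\tau$ *balanced* if $\tau(Z)$ takes two values, each with probability $1/2$. Then $2\mathbb E\tau(Z)-\tau$ is the gate with these values exchanged. Identities between functions hold almost everywhere, and each $\pm$ denotes one fixed sign.

**Theorem 3.1.** *Let two networks differ only in their last activations, with squared gates $\tau$ and $\tilde\tau$.*

1. *They are 2-isospectral if and only if either $\tilde\tau(z)=\tau(\pm z)$, or $\tau$ is balanced and $\tilde\tau(z)=2\mathbb E\tau(Z)-\tau(\pm z)$.*
2. *They are 3-isospectral if and only if $\tilde\tau(z)=\tau(\pm z)$. They can then be coupled so that, on any training set, their NTKs have identical eigenvalues with probability tending to one.*

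*In both parts, agreement of $M_1,M_2,M_3$ already implies the stated condition.*

The proof is given in Appendix B. With a linear first layer and $\phi_2'=\mathbf 1_A$, it gives an explicit formula for the retained energy $q$. Expanding the third moment of a triple around orthogonal inputs,

$$\big[(R_{12}R_{23}R_{13})^2\big]\,M_3(R)=48\,(q-p)^3,\tag{3}$$

where the brackets extract a Taylor coefficient. The quantity that creates the outlier is thus visible in a bulk moment.

The correlations must be allowed to vary. No finite list of nonsingular training sets can replace the family of triples, however large those sets are.

**Proposition 3.2.** *Consider the two-layer model with $\beta\ge2$, and fix finitely many training sets with nonsingular Gram matrices. There are two gates whose bulks agree on all these sets and whose limiting single-input critical steps differ.*

### 3.2 The exact cost of the ambiguity

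Consider all pairs of $k$-isospectral networks that differ only in the last activation, over all depths and width ratios. Let $\Gamma_k$ be the infimum of the constants $C$ for which every such pair can be coupled so that the ratio of its single-input critical steps lies in $[1/C,C]$ with probability tending to one.

**Theorem 3.3.** *With $t_*=\Phi^{-1}(3/4)$,*

$$\Gamma_1=\infty,\qquad \Gamma_2=\frac{1+4t_*\varphi(t_*)}{1-4t_*\varphi(t_*)}=13.02\ldots,\qquad \Gamma_3=1.$$

The constant $\Gamma_2$ is the ratio of the energies retained by the balanced tail and center gates. The upper bound follows from convexity and needs no formula for the outlier. It is approached when the hidden NTK is dominated by the direction of its own activation vector. Appendix C gives the proof.

### 3.3 An unknown activation in every layer

We now let the hidden layers be unknown too, while observing only the bulk of the output NTK. A *gated activation* has the form

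$$\phi(z)=c+\sigma\int_0^z\mathbf 1_A(t)\,\mathrm dt,\qquad \sigma>0,\qquad\mathbb E\phi(Z)^2=1,$$

where $A$ is a finite union of intervals with $0<\mathbb P(Z\in A)<1$. Its *reflection* $-\phi(-z)$ gives the same NTK after sign changes of the weights. Its *mean flip* is $\phi^\flat=\phi-2\mathbb E\phi(Z)$.

**Theorem 3.4.** *Let two networks of any depth use gated activations $\phi$ and $\tilde\phi$, respectively, in every layer. The following are equivalent.*

1. *Their moments $M_1,M_2,M_3$ agree on all sets of at most three inputs.*
2. *They are $k$-isospectral for every $k$.*
3. *Up to reflection, $\tilde\phi=\phi$ or $\tilde\phi=\phi^\flat$.*

Three inputs therefore leave at most two candidate networks, and only one if the activation is centered. Larger training sets add no information. The proof in Appendix D uses nearly coincident inputs, for which the contributions of different layers cannot cancel.

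### 3.4 The sign of the mean can change the step exponentially

Let $p_1=\mathbb P(Z>1)$ and $m_1=\mathbb E(Z-1)_+=\varphi(1)-p_1$. Define

$$\phi_\pm(z)=p_1^{-1/2}\Big((z-1)_+-m_1\pm\sqrt{m_1^2+m_1}\Big).$$

Since $\mathbb E(Z-1)_+^2=p_1-m_1$, these are gated activations with $\phi_-=\phi_+^\flat$. Both satisfy the edge-of-chaos condition $\mathbb E\phi_\pm'(Z)^2=1$.

**Theorem 3.5.** *Let all widths equal $n$, and let $\Theta_L^\pm$ be the NTK of the network using $\phi_\pm$ in every layer. These networks have the same bulk on every training set. There is an absolute constant $C$ such that, for every $L$ and every set of $k$ inputs, with probability tending to one,*

$$\lambda_1(\Theta_L^+)\ge1.77^L,\qquad\lambda_1(\Theta_L^-)\le CkL^2.$$

The slopes of the two variance maps are $1.331\ldots$ and $0.414\ldots$. A radial perturbation grows in the first network and decays in the second. Appendix E proves the theorem and shows that a mean flip already changes the critical step in the two-layer model.

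## 4 NUMERICAL EXAMPLES

Table 1 evaluates Equation (2) for the balanced gates, for which $q=\frac12\pm2t_*\varphi(t_*)$. The entries come from the formula; no simulations were run.

**Table 1:** Center (c) and tail (t) gates with $p=1/2$ in the two-layer model. In each row, the two networks have the same bulk on every pair of inputs.

| $\beta$ | Top limit (c) | Top limit (t) | Critical step (c) | Critical step (t) |
|---|---|---|---|---|
| 4 | 10 | 10.596 | 0.2000 | 0.1888 |
| 16 | 26 | 32.884 | 0.0769 | 0.0608 |

With a linear first layer, the coefficient in Equation (3) is $-3.78$ for this center gate and $+3.78$ for this tail gate. The gates in the experiments of Anonymous (2026) have $p=0.1$, so two inputs already distinguish them.

## 5 CONCLUSION

Bulks on triples of inputs determine an unknown last gate, and hence the critical step. Bulks on pairs determine the single-input step within a sharp factor of $13.02\ldots$. For deep gated networks, exactly one sign can remain hidden from all bulks, and it can separate polynomially small steps from exponentially small ones.

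These results concern normalized inputs, local linear stability and exact limiting laws. We have not treated recovery from noisy moments, or networks with a different unknown activation in each layer.

## ORGANIZATION OF THE APPENDIX

Appendix A gives the trace formula and the facts about Gaussian correlations. Appendix B proves the results of Section 3.1. Appendices C, D and E prove Theorems 3.3, 3.4 and 3.5.

For a single input we write $\hat h_\ell=h_\ell/\|h_\ell\|$, $\zeta_\ell=W_\ell\hat h_{\ell-1}$ and $v_\ell=\|h_{\ell-1}\|^2/n_{\ell-1}\to1$. The normalized trace is $\operatorname{tr}$.

## A PRELIMINARIES

### A.1 Trace limits

For a standard Gaussian pair with correlation $\rho$, let $\kappa_\ell(\rho)=\mathbb E[\phi_\ell(Z_1)\phi_\ell(Z_2)]$. This is a nonconstant power series with nonnegative coefficients, and $\kappa_\ell'(\rho)=\mathbb E[\phi_\ell'(Z_1)\phi_\ell'(Z_2)]$ (Daniely et al., 2016). Define

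$$Q_1=s_1=\rho,\qquad Q_{\ell+1}=\kappa_\ell(Q_\ell),\qquad s_{\ell+1}=Q_{\ell+1}+\kappa_\ell'(Q_\ell)\,s_\ell.\tag{4}$$

For $\ell\le L$, the function $Q_\ell$ is continuous and strictly increasing on $[0,1]$, with $Q_\ell(1)=1$. Also $s_\ell\ge Q_\ell>0$ on $(0,1]$. We apply $Q_\ell$ to matrices entrywise.

The next lemma is the usual asymptotic freeness of weights and gates (Yang, 2020; Anonymous, 2026, Appendix D).

**Lemma A.1.** *Let $E_1,\dots,E_j$ be products of the gates $D_\ell^a$. Let $e_i$ be the corresponding products of the variables $\phi_\ell'(Z_a)$, where $(Z_a)\sim\mathcal N(0,Q_\ell(R))$. Then*

$$\operatorname{tr}\big(S_\ell^{a_1b_1}E_1\cdots S_\ell^{a_jb_j}E_j\big)\longrightarrow\sum_{\pi}\ \prod_{B\in\pi}c_B\prod_{B\in\pi^c}\mathbb E\prod_{i\in B}e_i.\tag{5}$$

*The sum is over noncrossing partitions of $\{1,\dots,j\}$, and $\pi^c$ is the Kreweras complement. Here $c_{\{i\}}=s_\ell(R_{a_ib_i})$, and $c_B=\alpha_\ell^{|B|-1}\lim\operatorname{tr}\prod_{i\in B}\Theta_{\ell-1}^{a_ib_i}$ for $|B|\ge2$.*

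*Proof.* Induct on $\ell$. All operator norms are bounded with probability tending to one. Given the lower layers, the rows of $(z_\ell^a)_a$ are i.i.d. Gaussian with covariance tending to $Q_\ell(R)$. The law of large numbers gives the joint law of the gates and the next covariance.

Let $\Pi$ project onto the span of the $h_{\ell-1}^a$, and let $W'$ be an independent copy of $W_\ell$. The matrix $\widehat W=W_\ell(I-\Pi)+W'\Pi$ is Gaussian and independent of the lower layers and the gates. It differs from $W_\ell$ by rank at most $k$, so it may replace $W_\ell$ in normalized traces.

The matrices $\widehat W\Theta_{\ell-1}^{ab}\widehat W^*$ form a compound Wishart family. They are asymptotically free from the gates, and their free cumulants of order $r$ are $\alpha_\ell^{r-1}$ times the corresponding moments of the $\Theta_{\ell-1}^{ab}$. The scalar term in Equation (1) shifts the first cumulants. Equation (5) is then the moment formula for free families (Nica & Speicher, 2006, Theorem 14.4). Its case $j=1$ gives the recursion for $s_{\ell+1}$. □

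Thus the bulk exists. It depends on a hidden activation only through $\kappa_\ell$ and the joint law of its gates. It depends on the last activation only through the joint law of the $\tau(Z_a)$. In particular, **a mean flip changes no bulk**, since it preserves $\kappa_\ell$ and $\phi_\ell'$.

Only the partition into singletons has a one-block complement. Hence

$$M_j(R)=\sum_{a_1,\dots,a_j}s_L(R_{a_1a_2})\cdots s_L(R_{a_ja_1})\;\mathbb E\big[\tau(Z_{a_1})\cdots\tau(Z_{a_j})\big]+\mathcal R_j,\tag{6}$$

where $\mathcal R_j$ depends only on the hidden layers, the widths, and expectations of products of fewer than $j$ factors $\tau(Z_a)$.

### A.2 Gaussian correlations

For bounded measurable $f$, let $f_e$ and $f_o$ be its even and odd parts. Let $a_j(f)=\mathbb E[f(Z)\mathrm{He}_j(Z)]$, where $\mathrm{He}_j\varphi=(-1)^j\varphi^{(j)}$. Mehler's formula is

$$\mathbb E[f(Z_1)g(Z_2)]=\sum_{j\ge0}a_j(f)a_j(g)\rho^j/j!.\tag{7}$$

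The triple correlation $\mathbb E[f(Z_1)f(Z_2)f(Z_3)]$ is real analytic on the convex set of positive definite correlation matrices $(\rho_{ab})$. Differentiating a Gaussian density in $\rho_{ab}$ is the same as applying $\partial_{z_a}\partial_{z_b}$ (Plackett, 1954). At the identity matrix this gives

$$(\partial_{\rho_{12}}\partial_{\rho_{23}}\partial_{\rho_{13}})^j\,\mathbb E[f(Z_1)f(Z_2)f(Z_3)]=a_{2j}(f)^3.\tag{8}$$

**Lemma A.2.** *Let $f,g$ be bounded, with $a_j(f)a_j(g)=0$ for all $j\ge1$. Then $f_e$ or $g_e$ is constant, and $f_o$ or $g_o$ is zero.*

*Proof.* Fix a parity. Let $\mathrm c=\cos$ in the even case and $\mathrm c=\sin$ in the odd case. For $x=\operatorname{Re}s>2$, put $\psi_s(\omega)=\omega^se^{-\omega^2/2}$ and

$$K_s(z)=\int_0^\infty\psi_s(\omega)\,\mathrm c(\omega z)\,\mathrm d\omega,\qquad A_f(s)=\int f(z)K_s(z)\,\mathrm dz.$$

Two integrations by parts give $(1+z^2)|K_s(z)|\le\|\psi_s\|_1+\|\psi_s''\|_1$. We have

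$$\psi_s''=s(s-1)\psi_{s-2}-(2s+1)\psi_s+\psi_{s+2},\qquad \|\psi_s\|_1=I(x):=2^{(x-1)/2}\,\Gamma\big(\tfrac{x+1}2\big).$$

Since $I(x+2)=(x+1)I(x)$, the function $A_f$ is holomorphic with $|A_f(s)|\le C|s|^2I(x)$. Differentiating $\pi\varphi(z)=\int_0^\infty e^{-\omega^2/2}\cos(\omega z)\,\mathrm d\omega$ shows that $|A_f(j)|=\pi|a_j(f)|$ for integers $j\ge3$ of the chosen parity.

Log-convexity of the Gamma function gives $I(x)^2\le2^{x-1}\Gamma(x)\le(2x)^x$. Hence $F(s)=s^{-6}A_f(s)A_g(s)$ satisfies $|F(s)|\le C|s|^{-2}(2x)^x$. For $r>0$, the inverse Mellin transform

$$w(r)=\frac1{2\pi}\int F(x+it)\,r^{-x-it}\,\mathrm dt$$

is independent of $x>2$ by Cauchy's theorem, and $|w(r)|\le C(2x/r)^x$. Taking $x=3$ gives $|w(r)|\le Cr^{-3}$. Taking $x=r/(2e)$ gives $|w(r)|\le Ce^{-r/(2e)}$ for large $r$. By Mellin inversion, $F(s)=\int_0^\infty w(r)r^{s-1}\mathrm dr$ for $x>3$.

Choose $j_0\in\{4,5\}$ of the chosen parity. All even moments of $w(r)r^{j_0-1}$ on $(0,\infty)$ vanish, because $F(j_0+2i)=0$ for every integer $i\ge0$. Its cosine transform is holomorphic in a strip and has zero Taylor series. Thus $w=0$ and $F=0$.

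One of the holomorphic factors, say $A_f$, therefore vanishes identically. The part of $f$ with the chosen parity is then a polynomial. Being bounded, it is constant. □

Suppose bounded mean-zero functions $u,\tilde u$ have the same pair correlation on an interval of $\rho$. By Equation (7), $a_j(u)^2=a_j(\tilde u)^2$ for all $j$. Applying the lemma to $u+\tilde u$ and $u-\tilde u$ gives $\tilde u_e=\pm u_e$ and $\tilde u_o=\pm u_o$. Equivalently,

$$\tilde u(z)=u(\pm z)\quad\text{or}\quad\tilde u(z)=-u(\pm z).\tag{9}$$

## B PROOFS FOR AN UNKNOWN LAST ACTIVATION

### B.1 Proof of Theorem 3.1

*Sufficiency.* If $\tilde\tau(z)=\tau(\pm z)$, share the lower weights and take $\tilde G_L=\pm G_L$. Then $\tilde S_L=S_L$. Unless some $h_{L-1}^a$ vanishes, an event of vanishing probability, the gates almost surely agree up to signs. The two NTKs are then conjugate by a diagonal sign matrix.

If $\tau$ is balanced, $\tau(Z_1)$ and $\tau(Z_2)$ are each uniform on two points. The joint law of two such variables is unchanged when both points are exchanged. Lemma A.1 gives 2-isospectrality.

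*Necessity for two inputs.* Apply Equation (6) for $j=1,2,3$ in turn, using $s_L>0$. One input shows that the first three moments of $\tau(Z)$ and $\tilde\tau(Z)$ agree. Two inputs with correlation in $(0,1)$ then show that

$$\mathbb E[\tau(Z_1)\tau(Z_2)]\quad\text{and}\quad\mathbb E[\tau(Z_1)^2\tau(Z_2)]$$

agree with their counterparts for all correlations in $(Q_L(0),1)$. The same holds for the centered gates $u=\tau-\mathbb E\tau(Z)$ and $\tilde u=\tilde\tau-\mathbb E\tau(Z)$.

Equation (9) now applies. If its first alternative holds, or if $u$ is odd, then $\tilde\tau(z)=\tau(\pm z)$. In the remaining case we may replace $\tilde u(z)$ by $\tilde u(-z)$ if needed and assume

$$\tilde u=-u,\qquad u_e\ne0.\tag{10}$$

Then $\mathbb E[u(Z_1)^2u(Z_2)]$ equals its own negative, so $a_j(u^2)a_j(u)=0$ for all $j$. Since $u_e$ is nonzero with mean zero, Lemma A.2 makes $(u^2)_e$ constant. It also makes either $u_o$ or $(u^2)_o=2u_eu_o$ zero, so $(u^2)_o=0$ in both cases. Thus $u^2$ is constant. As $u$ has mean zero, $\tau$ is balanced.

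*Necessity for three inputs.* We must exclude Equation (10). The entrywise map $Q_L$ sends the positive definite $3\times3$ correlation matrices with positive entries onto an open set of correlation matrices. On this set, Equation (6) with $j=3$ shows that $u$ and $\tilde u$ have the same triple correlation, since every other term is already matched.

If $\tilde u=-u$, this triple correlation vanishes on an open set, and hence everywhere by analyticity. Equation (8) gives $a_{2j}(u)=0$ for all $j$. This contradicts $u_e\ne0$. □

For Equation (3), take $L=2$ and $\phi_1(z)=z$, so that $Q_2(\rho)=\rho$ and $s_2(\rho)=2\rho$. Only the six words using all three inputs involve all three correlations. By Equation (5), their sum is

$$6R_{12}R_{23}R_{13}\big(8\,\mathbb P(Z_1,Z_2,Z_3\in A)+\text{terms depending on at most one correlation}\big).$$

Equation (8) and $a_2(\mathbf 1_A)=q-p$ give the stated coefficient.

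### B.2 Proof of Proposition 3.2

By Lemma A.1, the given bulks depend on $A$ only through a finite vector $P(A)$. Its entries are $P_I=\mathbb P(Z_a\in A\text{ for all }a\in I)$, where $I$ runs over the nonempty subsets of each training set. The covariances $Q_2(R)\succeq\kappa_1'(0)R=R/2$ are nonsingular, so $P$ is smooth in the finite endpoints of $A$. At an endpoint $t$,

$$\partial_tP_I=\pm\varphi(t)F_{I,A}(t),\qquad\partial_tq=\pm\varphi(t)\,t^2,$$

with the same sign, where

$$F_{I,A}(z)=\sum_{a\in I}\mathbb P\big(Z_b\in A\text{ for all }b\in I\setminus\{a\}\mid Z_a=z\big).$$

Supercriticality is an open condition, and the balanced tail gate satisfies it for $\beta\ge2$. Among supercritical gates, choose $A_0$ maximizing the dimension $r$ of the span of the functions $F_{I,A_0}$. These functions are bounded, so adding $z^2$ raises the dimension to $r+1$. By continuity, there are $r+1$ points $z_i$, none an endpoint of $A_0$, at which the evaluation matrix of the enlarged family has rank $r+1$.

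Let $A_1$ be the symmetric difference of $A_0$ and the intervals $[z_i,z_i+\varepsilon]$. As $\varepsilon\to0$, $F_{I,A_1}\to F_{I,A_0}$ pointwise. For small $\varepsilon$, all endpoint vectors near that of $A_1$ are therefore supercritical, and the differential of $(P,q)$ has rank at least $r+1$ there.

By maximality, the differential of $P$ has rank at most $r$ there, and hence exactly $r$. The constant rank theorem gives a curve on which $P$ is constant and $q$ is not. Since $p$ is an entry of $P$, and the supercritical limit in Equation (2) is strictly increasing in $q$, the critical step varies along this curve. □

## C PROOF OF THEOREM 3.3

Theorem 3.1 gives $\Gamma_3=1$.

### C.1 Upper bound for two inputs

By Theorem 3.1, it suffices to treat $\tau=t_1\mathbf 1_A+t_2\mathbf 1_{A^c}$ and $\tilde\tau=t_2\mathbf 1_A+t_1\mathbf 1_{A^c}$ with $\mathbb P(Z\in A)=1/2$. Use the same weights in both networks. Let $I_1=\{i:z_{L,i}\in A\}$, let $I_2$ be its complement, and let $r_j$ be the norm of $\zeta_L$ on $I_j$. With $q=\mathbb E[Z^2\mathbf 1_A(Z)]$,

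$$|I_j|/n_L\to\tfrac12,\qquad r_1^2\to\alpha_Lq,\qquad r_2^2\to\alpha_L(1-q).$$

Delete a uniformly random subset of the larger index set, so that both have the same size $N$. Given the weights, each index is deleted with probability $o_{\mathbb P}(1)$. The vector $\zeta_L$ and unit top eigenvectors of both NTKs therefore lose $o_{\mathbb P}(1)$ of their squared norms. Passing to principal submatrices changes $r_1$, $r_2$ and both top eigenvalues by $o_{\mathbb P}(1)$.

Condition on the lower layers, on $\zeta_L$ and on the deletion. Write $\hat h=\hat h_{L-1}$, and let $X$ consist of the retained rows of $W_L(I-\hat h\hat h^*)$. These rows are still i.i.d. centered Gaussian. For a unit vector $e\in\mathbb R^N$, define

$$F(x_1,x_2,x_3)=\left\|\begin{pmatrix}\sqrt{t_1}I_N&0\\0&\sqrt{t_2}I_N\end{pmatrix}\left[\left(\begin{pmatrix}x_1e\\x_2e\end{pmatrix}\hat h^*+x_3X\right)\Theta_{L-1}^{1/2},\ \ x_3\sqrt{v_L}\,I_{2N}\right]\right\|.$$

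Rotate within each block, and exchange the blocks for the second network. By Equation (1), the square roots of the two top eigenvalues have the conditional laws of $F(r_1,r_2,1)$ and $F(r_2,r_1,1)$. Both are $O(n^{-1/2})$-Lipschitz functions of standard Gaussian entries, so they are within $o_{\mathbb P}(1)$ of their conditional means.

The function $\Psi=\mathbb E_XF$ is a seminorm on $\mathbb R^3$. Changing the sign of one block of rows, and of the matching identity columns, shows that $\Psi$ is even in $x_1$ and in $x_2$. It is then also even in $x_3$. By convexity, it is nondecreasing in each $|x_j|$. With $K=\max(r_1/r_2,r_2/r_1)$,

$$\Psi(r_2,r_1,1)\le\Psi(Kr_1,Kr_2,K)=K\,\Psi(r_1,r_2,1),$$

and the same holds with $r_1$ and $r_2$ exchanged.

Both top eigenvalues are at least $v_L\max(t_1,t_2)$, so their ratio in either order is at most $K^2+o_{\mathbb P}(1)$. Among sets of Gaussian mass $1/2$, the center gate minimizes $q$ and the tail gate maximizes it. Thus $|q-\frac12|\le2t_*\varphi(t_*)$, which gives the claimed upper bound.

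### C.2 Lower bounds

Take $L=3$, $\phi_1(z)=z$ and $\alpha_3=1$. Let $\phi_2$ be the normalized $j$th power of $z$ clipped to $[-M,M]$. Then $\Theta_1=I$. With $X=W_2(I-\hat h_1\hat h_1^*)$,

$$\Theta_2=(D_2\zeta_2)(D_2\zeta_2)^*+D_2(XX^*+v_2I)D_2.$$

We have $\|D_2\zeta_2\|^2\to\lambda:=\alpha_2\mathbb E[Z^2\phi_2'(Z)^2]$. The cosine between $D_2\zeta_2$ and $\hat h_2$ tends to $\mathbb E[Z\phi_2'\phi_2]/\mathbb E[Z^2\phi_2'^2]^{1/2}$. Chevet's inequality (Vershynin, 2018, Section 8.7) and Gaussian concentration give

$$\|D_2X\|\le\big(\alpha_2\mathbb E\phi_2'(Z)^2\big)^{1/2}+\|\phi_2'\|_\infty+o_{\mathbb P}(1).$$

As $M\to\infty$, the limiting cosine tends to $1$ and $\mathbb E\phi_2'^2/\mathbb E[Z^2\phi_2'^2]\to1/(2j-1)$. Given $\varepsilon>0$, choose $j$, then $M$, then $\alpha_2$ large. Then $\lambda\ge1/\varepsilon$, and $\|\Theta_2/\lambda-\hat h_2\hat h_2^*\|\le\varepsilon$ with probability tending to one.

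For $\phi_3'=\mathbf 1_A$, Equation (1) and $\|W_3\|\to2$ now give

$$\lambda_1(\Theta_3)/\lambda=\|D_3\zeta_3\|^2+O(\varepsilon)=\mathbb E[Z^2\mathbf 1_A(Z)]+O(\varepsilon)$$

with probability tending to one. Center and tail gates of the same mass $p$ are 1-isospectral, and the ratio of their energies is unbounded as $p\to0$. This proves $\Gamma_1=\infty$, which also follows from Equation (2). At $p=1/2$ the two gates are 2-isospectral, and letting $\varepsilon\to0$ gives the lower bound for $\Gamma_2$. □

## D PROOF OF THEOREM 3.4

Lemma A.1 shows that (3) implies (2), and (2) clearly implies (1). Assume (1).

### D.1 Pairs determine the covariance kernel

Let $p=\mathbb P(Z\in A)$, $\chi=\sigma^2p=\kappa'(1)$ and $d_\ell=\kappa'(Q_\ell)$. For a pair with correlation $\rho$, put $V_\ell(\rho)=\lim\operatorname{tr}(\Theta_\ell^{12}\Theta_\ell^{21})$. Since $(\phi')^2=\sigma\phi'$, Equation (5) gives

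$$V_0=0,\qquad V_\ell=\sigma^2s_\ell^2d_\ell+\alpha_\ell\chi^2V_{\ell-1}.\tag{11}$$

On one input, $M_1=\chi+\dots+\chi^L$ determines $\chi$, and $M_2=V_L(1)$ then determines $\sigma$. On two inputs, $M_2=2V_L(1)+2V_L(\rho)$. The networks therefore share $\sigma$, $p$ and the function $V_L$.

By Equations (4) and (11), $V_L$ is the same polynomial in $(Q_\ell,d_\ell)_{\ell\le L}$ for both networks. Its derivative in each $d_\ell$ is positive at the point where all $Q_\ell=1$ and all $d_\ell=\chi$.

Let $e(t)\in\{0,\pm1\}$ be the jump of $\mathbf 1_A$ at $t$. Plackett's identity gives the finite sum

$$\kappa''(\rho)=\sigma^2\sum_{t,t'}e(t)e(t')\varphi_\rho(t,t'),\qquad\varphi_\rho(t,t')=\frac{\exp\big(-\frac{(t+t')^2}{4(1+\rho)}-\frac{(t-t')^2}{4(1-\rho)}\big)}{2\pi\sqrt{1-\rho^2}}.$$

In particular, $\kappa''$ and $\tilde\kappa''$ are $O((1-\rho)^{-1/2})$ as $\rho\uparrow1$.

Suppose $\Delta=\kappa-\tilde\kappa$ is not identically zero. Since $\Delta(1)=\Delta'(1)=0$, neither is $\Delta''$. The function $\sqrt{1-\rho^2}\,\Delta''$ is a finite sum $\sum_{\gamma\ge0}f_\gamma(\rho)e^{-\gamma/(1-\rho)}$, with each $f_\gamma$ analytic on $(-1,\infty)$. Its nonzero term with smallest $\gamma$ dominates as $\rho\uparrow1$. Near $1$, the function $\Delta'$ is therefore strictly monotone with a constant nonzero sign, and $|\Delta(\rho)|\le(1-\rho)|\Delta'(\rho)|$.

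Let $\rho\uparrow1$ and set $\mathcal E=\sum_{\ell\le L}|\Delta'(Q_\ell)|>0$. Both $1-Q_\ell$ and $1-\tilde Q_\ell$ are comparable to $1-\rho$. From

$$|Q_{\ell+1}-\tilde Q_{\ell+1}|\le|\Delta(Q_\ell)|+\chi|Q_\ell-\tilde Q_\ell|$$

and the bound on $\tilde\kappa''$, we obtain

$$Q_\ell-\tilde Q_\ell=O\big((1-\rho)\mathcal E\big),\qquad d_\ell-\tilde d_\ell=\Delta'(Q_\ell)+O\big((1-\rho)^{1/2}\mathcal E\big).$$

All the $\Delta'(Q_\ell)$ have the same sign. The mean value theorem gives $|V_L-\tilde V_L|\ge c\,\mathcal E$ near $\rho=1$ for some $c>0$, a contradiction. Hence $\kappa=\tilde\kappa$.

Equation (9) now applies to $\mathbf 1_A-p$ and $\mathbf 1_{\tilde A}-p$. After a reflection, either $\tilde A=A$ or $\mathbf 1_{\tilde A}=2p-\mathbf 1_A$. The second case forces $p=1/2$ and $\tilde A=A^c$.

### D.2 Triples exclude the complement

Suppose $p=1/2$ and $\tilde A=A^c$, and put $w=2\cdot\mathbf 1_A-1$. If $w$ is odd, then $A^c$ is the reflection of $A$. Assume that $w$ is not odd.

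Take three inputs with common correlation $\rho\in(0,1)$. Iterating Equation (5) writes $M_3$ as a polynomial with nonnegative coefficients in the $Q_\ell$ and in the probabilities that a neuron of layer $\ell$ is active on one, two or three given inputs. It is strictly increasing in the triple probability of layer $L$.

The two networks differ only in the triple probabilities. At layer $\ell$ the difference is $T(Q_\ell)/4$, where

$$T(\rho)=\mathbb E[w(Z_1)w(Z_2)w(Z_3)]$$

for a triple with common correlation $\rho$. To contradict (1), it suffices to show that $T$ has a constant nonzero sign near $1$. Since $T(1)=\mathbb Ew(Z)=0$, it is enough to show this for $T'$.

Plackett's identity gives

$$T'(\rho)=12\sum_{t,t'}e(t)e(t')\varphi_\rho(t,t')\,\mathbb E[w(Z_3)\mid Z_1=t,Z_2=t'].$$

Terms with $t\ne t'$ are exponentially small in $1/(1-\rho)$. Given $Z_1=Z_2=t$, the variable $Z_3-t$ is Gaussian with mean $-t(1-\rho)/(1+\rho)$ and variance $(1-\rho)(1+2\rho)/(1+\rho)$. Near a jump $t$, we have $w(z)=e(t)\operatorname{sign}(z-t)$. Therefore

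$$\sqrt{1-\rho^2}\,T'(\rho)=-\frac6\pi H(\rho)+O\big(e^{-c/(1-\rho)}\big),$$

where

$$H(\rho)=\sum_{t>0}b_t\,e^{-t^2/(1+\rho)}\operatorname{erf}(t\delta),\qquad b_t=e(t)-e(-t),\qquad\delta=\sqrt{\frac{1-\rho}{2(1+\rho)(1+2\rho)}}.$$

Some $b_t$ is nonzero. Otherwise $w$ would be an odd function plus a constant, and that constant is $\mathbb Ew(Z)=0$.

The function $H/\delta$ extends analytically to $(-\frac12,\infty)$, because $\operatorname{erf}(t\delta)/\delta$ is entire in $\delta^2$. Suppose it were identically zero. As $\rho\downarrow-\frac12$, each $1-\operatorname{erf}(t\delta)$ vanishes faster than any power of $1+2\rho$. The analytic function $\sum_tb_te^{-t^2/(1+\rho)}$ would then vanish to infinite order at $-\frac12$. This contradicts the linear independence of distinct exponentials.

Thus $H(\rho)\sim C(1-\rho)^{j+1/2}$ as $\rho\uparrow1$, for some $C\ne0$ and integer $j\ge0$. This term dominates the error, so $T'$ has a constant nonzero sign near $1$, as required.

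We conclude that $\tilde A=A$ after a reflection, so $\tilde\phi-\phi$ is constant. Equal second moments give $\mathbb E\tilde\phi(Z)=\pm\mathbb E\phi(Z)$, which is statement (3). □

## E PROOF OF THEOREM 3.5

The bulks agree by Lemma A.1. A positive semidefinite block matrix satisfies $\max_a\lambda_1(\Theta^{aa})\le\lambda_1(\Theta)\le\sum_a\lambda_1(\Theta^{aa})$, so it suffices to treat one input. Then

$$\Theta_L=\sum_{\ell=1}^Lv_\ell J_\ell J_\ell^*,\qquad J_\ell=D_LW_L\cdots D_{\ell+1}W_{\ell+1}D_\ell.$$

### E.1 Propagation of one vector

Put $\omega=\mathbb E[Z^2\phi_\pm'(Z)^2]-1=\varphi(1)/p_1$ and

$$\xi_\pm=\mathbb E[Z\phi_\pm(Z)\phi_\pm'(Z)]=1+\omega\Big(-m_1\pm\sqrt{m_1^2+m_1}\Big).$$

Numerically, $\xi_+=1.3311\ldots$ and $\xi_-=0.4147\ldots$.

Let $x$ have bounded norm, with $(x,h_j)$ independent of $W_{j+1}$. Then $W_{j+1}x$ is the sum of $\langle\hat h_j,x\rangle\zeta_{j+1}$ and a Gaussian vector conditionally independent of $\zeta_{j+1}$. For $x'=D_{j+1}W_{j+1}x$, the law of large numbers gives

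$$\langle\hat h_{j+1},x'\rangle=\xi_\pm\langle\hat h_j,x\rangle+o_{\mathbb P}(1),\qquad\|x'\|^2=\|x\|^2+\omega\langle\hat h_j,x\rangle^2+o_{\mathbb P}(1).\tag{12}$$

For $\phi_+$, it follows that $\langle\hat h_L,J_1\zeta_1\rangle\to\xi_+^L$, while $\|\zeta_1\|\to1$. Since $\Theta_L\succeq J_1J_1^*$ and $\xi_+^2>1.77$, the lower bound follows.

### E.2 Upper bound

Now use $\phi_-$. Let the $\zeta_j'$ be independent $\mathcal N(0,I/n)$ vectors, and set $\widehat W_j=W_j-(\zeta_j-\zeta_j')\hat h_{j-1}^*$. These Gaussian matrices are mutually independent and independent of the forward pass. Let $\widehat J_{j,\ell}=D_j\widehat W_j\cdots\widehat W_{\ell+1}D_\ell$, with $\widehat J_{\ell,\ell}=D_\ell$. Replacing one weight at a time gives

$$J_\ell=\widehat J_{L,\ell}+\sum_{j=\ell+1}^Lx_jy_j^*,\qquad x_j=J_j(\zeta_j-\zeta_j'),\qquad y_j=\widehat J_{j-1,\ell}^*\,\hat h_{j-1}.$$

Iterating Equation (12) from $D_j(\zeta_j-\zeta_j')$ gives

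$$\|x_j\|^2\le(2+\omega)\Big(1+\frac{\omega}{1-\xi_-^2}\Big)+o_{\mathbb P}(1).$$

Each factor $D_i\widehat W_{i+1}^*$ asymptotically preserves the norm of a vector independent of $\widehat W_{i+1}$. Hence $\|y_j\|^2\le1/p_1+o_{\mathbb P}(1)$. For $i<j$, the inner product $\langle y_i,y_j\rangle$ has the form $a^*\widehat W_{j-1}b$, with $a,b$ bounded and independent of $\widehat W_{j-1}$, so it tends to zero. The $y_j$ are thus asymptotically orthogonal, and $\|\sum_jx_jy_j^*\|\le C\sqrt L$ with probability tending to one.

Given the forward pass, the nonzero block of $\widehat J_{L,\ell}$ is $p_1^{-1/2}$ times a product of $r=L-\ell$ independent Gaussian matrices. Their dimensions are $(1+o_{\mathbb P}(1))p_1n$ and their entries have variance $1/(p_1n)$. The squared norm of such a product converges to the Fuss–Catalan edge

$$(r+1)^{r+1}/r^r\le e(r+1).$$

The limiting law is given by Burda et al. (2011), and norm convergence follows by iterating Corollary F.4 of Anonymous (2026). Hence $\|J_\ell\|^2\le CL$ with probability tending to one. Summing over $\ell$ proves the upper bound. □

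### E.3 The mean flip in the two-layer model

Take a gate with $q>p$. By Equation (1), $\lambda_1(\Theta_2)=\lambda_1(D_1W_2^*D_2W_2D_1)+O(1)$. The covariance bound for independent sub-Gaussian rows (Vershynin, 2018, Section 4.7) gives, for large $\beta$ and with probability tending to one,

$$\big\|W_2^*D_2W_2-\beta\big(pI+(q-p)\hat h_1\hat h_1^*\big)\big\|=O(\sqrt\beta).$$

Thus $\lambda_1(\Theta_2)=\beta\big(2p+(q-p)\|D_1\hat h_1\|^2\big)+O(\sqrt\beta)$. For $\phi_1=\sqrt2\,z_+$, we have $\|D_1\hat h_1\|^2=2$. For its mean flip $\sqrt2\,z_+-2/\sqrt\pi$, the limit is $2(1-2/\pi)$. For large $\beta$, these two-layer networks therefore have different single-input critical steps, although their bulks agree on every training set.
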